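# Four Layers Are Necessary and Sufficient for Memory-Optimal ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax error in approximating Lipschitz functions on an interval by ReLU networks of any fixed depth, for all widths $W$ and all weight precisions. The three quantization regimes of Ou, Schenkel, and Bölcskei, known for depths above a large constant, persist down to depth four and no further. At depth three an additional regime appears, and memory optimality is impossible. Four is also the least depth at which networks with real weights attain the rate $(W^2\log W)^{-1}$. The characterization extends to Hölder smoothness $0<s\le2$. For $s\le1/2$, bounded weight magnitude moves the threshold to depth five. Our construction gains the logarithmic factor without bit extraction.

## 1 Introduction

Ou, Schenkel, and Bölcskei [1] studied the approximation of Lipschitz functions by ReLU networks of width $W$ and depth $L$ whose weights have $b$ fractional bits. They identified three regimes in $b$ and proved that networks are memory-optimal in the middle one. Their upper bounds require $L$ to exceed an absolute constant, which is at least $2^{15}$ in their proof. We ask how far this constant can be lowered and what happens below it.

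Our main result answers both questions. For each fixed $L$, the minimax error is of order

$$
\begin{cases}
\max\{2^{-b},\,W^{-1}\}, & L=2,\\
\max\{2^{-3b},\,2^{-b}W^{-1},\,W^{-2}\}, & L=3,\\
\max\{2^{-Lb},\,(W^2\log W)^{-1}\}, & L\ge4.
\end{cases}
\tag{1}
$$

As in [1], depth counts affine maps, so depth four means three hidden layers. We show that memory optimality is possible exactly when $L\ge4$.

There are three technical contributions. The first concerns the rate $(W^2\log W)^{-1}$. Shen, Yang, and Zhang [2] obtained it with about thirty hidden layers, and [1] obtained it with bounded weights. Nagler [3] extended the bounded-weight result to all smoothness orders and dimensions, with depth specified up to a constant factor. The corresponding entropy bounds are in [4]. Two-hidden-layer constructions with on the order of $W^2$ free breakpoints appear in [5, 6]. We attain the logarithmic gain at the least possible depth, with weights bounded by $1$.

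The second contribution is the mechanism behind this gain. The constructions in [1, 2, 3] store a string in the digits of a weight and spend further layers extracting it. We instead attach a fixed string to each neuron of the last hidden layer, and let the incoming weights specify where that string is used. Sorting pieces of a table by their pattern is an idea from circuit synthesis, due to Lupanov and Nechiporuk [7, 8]. Maass [9] used such circuits to prove superlinear VC-dimension bounds. We adapt the idea to exact realization on a continuum of inputs.

The third contribution is to carry this out at the least possible precision, up to $O(1)$ bits, and to match it with lower bounds for every $W$ and $b$. This yields a single formula for all Hölder orders $0<s\le2$. Our results concern one input variable, and the constants depend on $s$ and $L$.

*Notation.* We write $\rho(x)=\max\{x,0\}$, and $\log$ has base $2$. Constants implicit in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $s$ and $L$. All functions are considered on $[0,1]$.

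### 1.1 Key concepts and outline

Let $\mathcal R(W,L)$ consist of the functions realized by ReLU networks with at most $L$ affine maps and width at most $W$. In $\mathcal R(W,L,1)$, all weights and biases lie in $[-1,1]$. In $\mathcal R_b^1(W,L)$, they lie in $2^{-b}\mathbb Z\cap(-4,4)$. Throughout, $W,L\ge2$ and $b\ge1$.

For $0<s\le1$, let $H^s$ consist of the functions with $|f|\le1$ and $|f(x)-f(y)|\le|x-y|^s$. For $1<s\le2$, it consists of those with $|f|\le1$ and $f'\in H^{s-1}$. The minimax error of a class $\mathcal G$ is

$$
\mathcal A_\infty(H^s,\mathcal G)=\sup_{f\in H^s}\inf_{F\in\mathcal G}\|f-F\|_\infty .
$$

Encoding $H^s$ to a small accuracy $\varepsilon$ takes $\asymp\varepsilon^{-1/s}$ bits [10]. Following [1, Definition 2.3], a family of finite classes $\mathcal G_i$ with errors $\varepsilon_i$ is therefore *memory-optimal* if $\inf_i\varepsilon_i=0$ and $\varepsilon_i^{1/s}\log|\mathcal G_i|$ is bounded.

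Set $\tau=\max\{1,2-s\}$ and

$$
N_*=\min\bigl\{2^{Lb/s},\;2^bW^{L-2},\;W^{(L-1)/\tau},\;W^2\log W\bigr\}.
\tag{2}
$$

We shall prove that $\mathcal A_\infty(H^s,\mathcal R_b^1(W,L))\asymp N_*^{-s}$. Section 2 gives the lower bound. Section 3 develops exact realization results, which lead to the upper bound in Section 4. Section 5 describes the resulting regimes and identifies the least memory-optimal depth.

## 2 Minimax Error Lower Bounds

We begin with three restrictions on network realizations. The first is the usual count of linear pieces [11]. The third uses a variation seminorm familiar from shallow networks [12]. For continuous piecewise linear $g$, let $V(g)$ be $|g'(0+)|$ plus the sum of the absolute slope jumps in $(0,1)$.

**Lemma 2.1.** *Every $F\in\mathcal R_b^1(W,L)$ has the following properties.*

1. *It has at most $(W+1)^{L-1}$ linear pieces on $[0,1]$.*
2. *It has at most $(W+1)^{L-2}$ linear pieces on $[0,2^{-b-2}]$.*
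3. *It satisfies $V(F)\le4(20W)^{L-1}$.*

*Proof.* On an interval where one layer is affine, the next layer adds at most $W$ breakpoints. This proves the first claim. A first-layer breakpoint is a ratio of two weights, so it is zero or exceeds $2^{-b}/4$ in absolute value. This proves the second.

For the third, it suffices to show that $V(\rho\circ g)\le5V(g)$. Consider the maximal intervals on which $g>0$. Each contributes its interior slope jumps and its end slopes to $V(\rho\circ g)$. If $g$ vanishes at both ends, the end slopes have opposite signs, so their absolute values sum to at most the interior jumps. The remaining intervals contain $0$ or $1$. Together they contribute at most three end slopes, each bounded by $V(g)$. $\square$

**Proposition 2.2.** *We have $\mathcal A_\infty(H^s,\mathcal R_b^1(W,L))\gtrsim N_*^{-s}$.*

*Proof.* Denote the error by $\varepsilon$. Every realization has $F(0)\in2^{-Lb}\mathbb Z$. A constant target therefore gives $\varepsilon\ge2^{-Lb-1}$, as observed in [1].

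Fix a smooth $\varphi$ supported in $(0,1)$ with $\varphi(1/2)=1$. For a sufficiently small $c_s>0$, all the functions

$$
f_\sigma(x)=c_sN^{-s}\sum_{j=0}^{N-1}\sigma_j\varphi(Nx-j),
\qquad \sigma\in\{-1,1\}^N,
$$

belong to $H^s$. Suppose that $N\ge3$ and $\varepsilon<c_sN^{-s}/2$. For every $\sigma$, some realization $F_\sigma$ then satisfies

$$
\sigma_jF_\sigma(x_j)\ge c_sN^{-s}/2,
\qquad x_j=(j+\tfrac12)/N .
$$

Thus the points $x_j$ are shattered. The signs of functions in $\mathcal R(W,L)$ have VC dimension at most $CW^2L^2\log(WL)$, by [13] and [1, Lemma A.2]. Hence $N\lesssim W^2\log W$.

Now let $\sigma$ alternate. On an interval containing $k$ of the points, $F_\sigma$ has at least $k-1$ pieces. Lemma 2.1 gives $N\lesssim W^{L-1}$ and $N\lesssim2^bW^{L-2}$.

Between consecutive points, $F_\sigma$ has slopes of alternating sign and magnitude at least $c_sN^{1-s}$. Hence $N^{2-s}\lesssim V(F_\sigma)\lesssim W^{L-1}$.

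The supposition therefore fails when $N$ is a sufficiently large constant multiple of any of the last three terms in (2). $\square$

## 3 Exact Realization of Sums of Ramps

### 3.1 Integer networks

Put $Q=2^b$ and $K=\lceil2L/s\rceil$. Let $w\le Q^K$ be a power of $16$, and define

$$
G_\ell=Q(Qw)^\ell .
$$

An *integer network* has input $(x,1)$, no biases, and integer weights of magnitude at most $Q$.

**Definition 3.1.** A family of functions is *available at level $\ell$* if there is one integer network with $\ell$ hidden layers of width $O(w)$ such that every member is a linear combination of the neurons in its last layer, with integer coefficients of magnitude at most $Q$. At level $0$, these neurons are $x$ and $1$.

If $g$ is available at level $L-1$, divide each of the $L$ matrices by $Q$. This realizes $Q^{-L}g$ with width $O(w)$ and weights in $2^{-b}\mathbb Z\cap[-1,1]$. At positive levels, taking sums of boundedly many available functions preserves availability, by placing networks side by side.

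**Lemma 3.2.** *Let $k=O(w)$ and $1\le E\le G_{\ell-1}$. Suppose that the family of all $eg_i$, with $i\le k$ and integers $|e|\le E$, is available at level $\ell-1$. Then the family*

$$
\sum_{i=1}^k\bigl(a_i\rho(g_i)+a_i'g_i\bigr),
\qquad a_i,a_i'\in\mathbb Z,\quad |a_i|,|a_i'|=O(EQw/k),
$$

*is available at level $\ell$.*

*Proof.* We may assume that $E$ is an integer. The new layer contains $O(w/k)$ copies of each $\rho(\pm Eg_i)$. It also contains $\rho(\pm Q^tg_i)$ for every $t\ge0$ with $Q^t<E$. There are $O(1)$ such exponents, because $w\le Q^K$.

Write a coefficient as $Ea+a_0$ with $0\le a_0<E$. Distribute $a$ among the copies and expand $a_0$ in base $Q$. For the linear terms, use $g_i=\rho(g_i)-\rho(-g_i)$. $\square$

By induction, all affine functions with integer coefficients bounded by $G_\ell$ are available at level $\ell$.

For a power of two $n$, the *grid $n$* has nodes $c/n$ and cells $[c/n,(c+1)/n]$. Define

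$$
\mathcal S_n(A)=\Bigl\{\sum_{c=-1}^{n-1}\kappa_c\rho(nx-c):
\kappa_c\in\mathbb Z,\ |\kappa_c|\le A\Bigr\}.
$$

Applying Lemma 3.2 to the functions $nx-c$, with $E=G_{\ell-1}/n$, shows that

$$
\mathcal S_n\bigl(O(G_\ell/n^2)\bigr)
\text{ is available at level }\ell
\quad\text{if } n\le\min\{w,G_{\ell-1}\}.
\tag{3}
$$

In particular, $\mathcal S_n(2)$ contains the unit hats

$$
\phi_c=\rho(nx-c+1)-2\rho(nx-c)+\rho(nx-c-1),
\qquad 0\le c\le n.
$$

### 3.2 Two layers

Let $\theta=(u,v)$ be a nonzero pair of nonnegative integers. The corresponding *ramp* in cell $c$ is

$$
\psi_{c,\theta}(x)=\rho\bigl((u+v)(nx-c)-u\bigr).
$$

We call $u+v$ its *size*. Its breakpoint has relative position $u/(u+v)$ in the cell. Comparing slopes gives

$$
\begin{aligned}
\psi_{c,\theta}&=\rho(Z_{c,\theta})+D_{c,\theta},\\
Z_{c,\theta}&=-u\phi_c+v\phi_{c+1},\\
D_{c,\theta}&=(u+2v)\rho(nx-c-1)-v\rho(nx-c-2).
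\end{aligned}
\tag{4}
$$

This is an integer form of the device used in [5], [1, Appendix C], and [3]. The function $Z_{c,\theta}$ is supported on

$$
I_c=[(c-1)/n,(c+2)/n].
$$

Since $\rho$ is additive on functions whose supports have disjoint interiors, we obtain the following fact.

$(\ast)$ *If ramps of size at most $A$ lie in cells whose indices differ pairwise by at least three, their sum equals $\rho(Z)+D$ with $Z,D\in\mathcal S_n(O(A))$.*

**Lemma 3.3.** *Suppose that*

$$
\ell\ge2,\qquad n\le\min\{w,G_{\ell-2}\},\qquad
n^2A\le G_{\ell-1},\qquad r=O(w).
$$

*Let $\Gamma$ be a sum of ramps of size at most $A$ on the grid $n$, with at most $r$ ramps per cell. Then $h\Gamma$ is available at level $\ell$ for integers $|h|=O(G_\ell/(n^2Ar))$.*

*Proof.* Divide the ramps into $3r$ groups to which $(\ast)$ applies. By (3), the multiples of the resulting functions $Z,D$, up to $E=G_{\ell-1}/(n^2A)$, are available at level $\ell-1$. Apply Lemma 3.2 with $k=6r$. $\square$

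### 3.3 Three layers

Lemma 3.3 provides $O(w^2)$ breakpoints. One more layer allows a bounded number of weights to control logarithmically many breakpoints.

**Proposition 3.4.** *Let $\ell\ge3$, let $\nu$ be a power of two, and set*

$$
p=4^\nu,\qquad m=4\nu p,\qquad n=mw,\qquad r=w/p.
$$

*Suppose that*

$$
2^\nu\ge6\ln w,\qquad m^2\le\min\{Q,w\},\qquad m^6w^2A\le G_{\ell-1}.
$$

*Let $\Theta$ be a set of at most $r$ pairs of size at most $A$. For every $J\subseteq\{0,\dots,n-1\}\times\Theta$ and every integer $|h|\le G_\ell/(m^6w^3A)$, the function*

$$
h\sum_{(c,\theta)\in J}\psi_{c,\theta}
$$

*is available at level $\ell$.*

*Proof.* See Appendix A. $\square$

The set $J$ can specify $nr=4\nu w^2$ independent bits. We shall take $\nu\asymp\log w$.

## 4 A Matching Upper Bound

**Proposition 4.1.** *Every $f\in H^s$ can be approximated to error $O(N_*^{-s})$ by a function in $\mathcal R_b^1(W,L)$ realized with weights in $[-1,1]$.*

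*Proof.* See Appendix B. $\square$

The proof approximates $f$ by about $N_*$ ramps with bounded integer multiplicities. A uniform mesh can require ramps that are too large for Section 3. We therefore move most mesh points to nearby fractions with smaller denominators. The points that cannot be moved are few enough to be handled on a coarser grid.

## 5 The Quantization Regimes at Fixed Depth

Propositions 2.2 and 4.1 give the announced characterization.

**Theorem 5.1.** *Fix $L\ge2$ and $0<s\le2$, and let $\tau=\max\{1,2-s\}$. For all $W\ge2$ and $b\ge1$,*

$$
\mathcal A_\infty(H^s,\mathcal R_b^1(W,L))
\asymp
\max\Bigl\{2^{-Lb},\;(2^bW^{L-2})^{-s},\;
W^{-s(L-1)/\tau},\;(W^2\log W)^{-s}\Bigr\}.
$$

For $s=1$, this is (1). As $b$ increases, the error behaves as follows.

1. *Depth two.* The error is of order $2^{-b}$ until $b=\log W$, and of order $W^{-1}$ afterwards. The numerical-precision bound $2^{-2b}$ is not sharp.
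2. *Depth three.* The error is of order $2^{-3b}$ until $b=\frac12\log W$. It is then of order $2^{-b}/W$ until $b=\log W$, and of order $W^{-2}$ afterwards. The intermediate regime is caused by gaps between the possible first-layer breakpoints.
3. *Depth at least four.* The error is of order $2^{-Lb}$ until $b=\frac1L\log(W^2\log W)$. From there on, it has the same order as for unrestricted real weights.

Theorem 5.1 covers the finitely many depths $L\ge4$ excluded from [1, Theorems 3.1 and 5.1]. After a change of constants, those theorems therefore hold for every $L\ge4$. They fail for $L\le3$.

**Corollary 5.2.** *For networks with real weights,*

$$
\begin{aligned}
\mathcal A_\infty(H^s,\mathcal R(W,L,1))
&\asymp\min\{W^{(L-1)/\tau},W^2\log W\}^{-s},\\
\mathcal A_\infty(H^s,\mathcal R(W,L))
&\asymp\min\{W^{L-1},W^2\log W\}^{-s}.
\end{aligned}
$$

*Proof.* The piece count on $[0,1]$ and the VC argument in Section 2 apply to arbitrary weights. The variation argument needs only a magnitude bound. These give the lower bounds.

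Taking $b$ large in Proposition 4.1 gives the first upper bound, and the second for $s\ge1$. For $s<1$, interpolate $f$ on a uniform mesh with $N\asymp\min\{W^{L-1},W^2\log W\}$ cells. The interpolant $g$ has error $O(N^{-s})$ and satisfies $N^{s-1}g\in H^1$. Approximate this function and rescale the output. $\square$

**Corollary 5.3.** *The classes $\mathcal R_b^1(W,L)$ of a fixed depth $L$ contain a memory-optimal family for $H^s$ if and only if*

$$
L\ge
\begin{cases}
4,&1/2<s\le2,\\
5,&0<s\le1/2.
\end{cases}
$$

*At every smaller depth, a class with sufficiently small minimax error $\varepsilon$ satisfies*

$$
\log|\mathcal R_b^1(W,L)|\gtrsim\varepsilon^{-1/s}\log(1/\varepsilon).
$$

*Proof.* See Appendix C. $\square$

## A Proof of Proposition 3.4

Write a cell index as $c=ew+i$, with *row* $0\le e<m$ and *position* $0\le i<w$. Split $J$ into twelve parts according to $e\bmod4$ and $i\bmod3$. It suffices to treat one part, and all sums below run over its rows and positions. The corresponding intervals $I_c$ have disjoint interiors.

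Arrange the $\nu p$ rows into $p$ groups of $\nu$ rows. Let $\gamma(e)\in\{1,\dots,p\}$ be the group of row $e$, and let $\iota(e)\in\{1,\dots,\nu\}$ be its index within that group.

**Step 1: distributing the strings.** For each triple $(i,\gamma,\theta)$, define $d(i,\gamma,\theta)\in\{0,1\}^\nu$ as follows. For a row $e$ in group $\gamma$, its bit $\iota(e)$ is $1$ exactly when $(ew+i,\theta)\in J$.

Choose independent uniform strings $\mu_1,\dots,\mu_p\in\{0,1\}^\nu$. Give the triple the label $d(i,\gamma,\theta)\oplus\mu_\gamma$, where $\oplus$ denotes addition modulo two.

Fix a position $i$ and a label $\lambda$, and let $X$ count the triples with this position and label. Then $X/r$ is a sum of $p$ independent variables in $[0,1]$, with mean at most $p2^{-\nu}=2^\nu$. The Chernoff bound gives

$$
\Pr\{X>2w2^{-\nu}\}\le\exp(-2^\nu/3)\le w^{-2}.
$$

There are fewer than $w^2$ pairs $(i,\lambda)$. We can therefore fix the strings $\mu_\gamma$ so that every count is at most $2w2^{-\nu}$.

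Reserve this many neurons for each label, giving $2w$ neurons in total. Assign every triple to a neuron with its label, so that no neuron receives two triples with the same position.

**Step 2: defining the neurons.** For each label $\lambda$, define $M_\lambda$ by linear interpolation on the grid $m$. For each row $e$, give it the value

$$
1-(\lambda\oplus\mu_{\gamma(e)})_{\iota(e)}
$$

at those nodes with indices $e-1,\dots,e+2$ that lie in $[0,1]$. Give it the value zero at the remaining nodes. Rows are four apart, so this is consistent. The function $M_\lambda$ is nonnegative, belongs to $\mathcal S_m(4)$, and is constant on each $I_{ew+i}$.

Consider neuron $k$, with label $\lambda$ and assigned triples $(i,\gamma_i,\theta_i)$. Its preactivation is

$$
z_k=\sum_{i\text{ assigned}}\sum_e
\Bigl[Z_{ew+i,\theta_i}
-A\bigl(\gamma(e)-\gamma_i\bigr)^2\phi_{ew+i+1}\Bigr]-AM_\lambda .
\tag{5}
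$$

We have $Z_{c,\theta}\le A\phi_{c+1}\le A$. Thus $z_k\le0$ on $I_{ew+i}$ unless $\gamma(e)=\gamma_i$ and $M_\lambda=0$ there. When both conditions hold, $z_k=Z_{ew+i,\theta_i}$ on that interval. Outside the intervals with assigned positions, $z_k=-AM_\lambda\le0$.

For a row in group $\gamma_i$, the definition of the label shows that $M_\lambda=0$ on $I_{ew+i}$ exactly when $(ew+i,\theta_i)\in J$. Every triple is assigned once, so

$$
\sum_k\rho(z_k)=\sum_{(c,\theta)\in J}\rho(Z_{c,\theta}).
\tag{6}
$$

**Step 3: realizing the preactivations.** Define

$$
\Phi_{i,t}=\sum_e\gamma(e)^t\phi_{ew+i},
\qquad 0\le i\le w,\quad t\in\{0,1,2\}.
$$

Expanding the square in (5) expresses $z_k+AM_\lambda$ as a combination of these $O(w)$ functions, with integer coefficients $O(Am^2)$.

Each $\Phi_{i,t}$ is a combination, with coefficients $1,-2,1$, of three sums

$$
\sum_e\gamma(e)^t\rho(nx-ew-i').
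$$

Such a sum consists of ramps of size at most $m^2w$ on the grid $m$, in cells four apart. The only boundary exceptions are terms that vanish on $[0,1]$ and a multiple of $nx+1$, which belongs to $\mathcal S_m(m^2w)$. By $(\ast)$, the sum equals $\rho(Z)+D$ with $Z,D\in\mathcal S_m(O(m^2w))$.

By (3), the multiples of all these $Z,D$, up to

$$
E_1=\frac{G_{\ell-2}}{m^4w}\ge\frac{Q^2}{m^4}\ge1,
$$

are available at level $\ell-2$. Lemma 3.2 makes all combinations of the $\Phi_{i,t}$ with integer coefficients $O(E_1Q)$ available at level $\ell-1$. The multiples of all $z_k$, up to

$$
E_2=\frac{E_1Q}{Am^2}=\frac{G_{\ell-1}}{m^6w^2A}\ge1,
$$

are therefore available at that level. Here the terms involving $M_\lambda$ are supplied by (3).

A further application of Lemma 3.2 realizes $h$ times (6) at level $\ell$, because $|h|\le E_2Q$.

**Step 4: the correction.** By (4), it remains to realize $h\sum_JD_{c,\theta}$. We have

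$$
\sum_JD_{c,\theta}=\sum_{c=1}^{n-1}\kappa_c\rho(nx-c),
\qquad |\kappa_c|\le3Aw.
$$

Split each $|\kappa_c|$ into at most $w/m$ positive integers, each at most $3Am$. The positive and negative terms then each form a sum of ramps on the grid $w$. These sums have at most $w$ ramps per cell, of size at most $3Am^2$. Our assumptions on $A$ and $h$ allow us to apply Lemma 3.3 to both. $\square$

## B Proof of Proposition 4.1

We may assume that $N_*$ is large, since otherwise the zero function suffices. Let $c_0>0$ be small enough that the widths $O(w)$ below are at most $W$ whenever $w\le c_0W$. We first treat $L\ge3$.

**Step 1: choosing parameters.** We shall choose $w$ and powers of two $n,r$ such that $N=nr$ satisfies $N\gtrsim N_*$ and $N^s\le Q^L$. Put

$$
h=\lfloor Q^LN^{-s}\rfloor,\qquad
R=\min\{n,w^{1/4}\},\qquad A=r/R.
$$

Our choices will ensure that

$$
R^2\le r,\qquad
\frac nR\le\min\{w,G_{L-3}\},\qquad
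n^2A\le G_{L-2},\qquad
hN^2\le G_{L-1}.
\tag{7}
$$

*Case I: $L\ge4$ and $L+2s>5$.* Let $w$ be the largest power of $16$ with $w\le c_0W$ and $w^2\log w\le Q^{L/s}$. For a small constant $\delta>0$, let $\nu$ be the largest power of two not exceeding $\delta\log w$. Take $p,m,n,r$ as in Proposition 3.4. For large $w$,

$$
N=4\nu w^2\gtrsim N_*,\qquad
m\le w^{3\delta},\qquad 2^\nu\ge6\ln w.
$$

Also $R=w^{1/4}$, $A\le w^{3/4}$, and $Q\ge w^{2s/L}$.

If $L=4$, then $s>1/2$ and $G_{L-2}\ge w^{2+3s/2}$. If $L\ge5$, then $G_{L-2}\ge w^3$. We can thus choose $\delta\le1/4$ so small that

$$
m^4\le\min\{Q,w\},\qquad
m^6w^{11/4}\le G_{L-2},\qquad
m^6\le w^{L+2s-5}.
$$

Since $h\le Q^Lw^{-2s}$, the last inequality gives $hm^6w^4\le G_{L-1}$. These bounds imply (7). They also verify the hypotheses of Proposition 3.4 at level $L-1$, with multiplier $hR$.

*Case II: $L=3$, or $L=4$ and $s\le1/2$.* Let $w$ be the largest power of $16$ not exceeding $\min\{c_0W,Q^K\}$. Let $N$ be the largest power of two not exceeding the expression (2) with $W$ replaced by $w$. Increasing $W$ beyond $Q^K$ does not change (2), so $N\asymp N_*$. Moreover, $N\le w^2$.

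Set $r=\min\{N,w\}$ and $n=N/r$. Then $R^2\le r$, $n\le\min\{w,G_{L-3}\}$, and

$$
hN^2\le Q^LN^{2-s}\le G_{L-1}.
$$

It remains to bound $n^2A$. If $R=n$, it equals $N$, which is at most $G_{L-2}$. Otherwise it equals $N^2w^{-5/4}$. For $L=3$, the required bound follows from $N\le Qw$. For $L=4$, it follows from

$$
N^2=N^{3s/4}N^{2-s}N^{s/4}\le Q^3w^3w^{1/4}.
$$

This proves (7) in both cases.

**Step 2: choosing knots.** Call $t\in\{1,\dots,r-1\}$ *regular* if some fraction $u/q$ with $q\le A$ lies within $1/(4r)$ of $t/r$. Call all other $t\in\{0,\dots,r-1\}$ *exceptional*.

By Dirichlet's theorem, every $t/r$ lies within $1/(qA)=R/(qr)$ of a fraction with denominator $q\le A$. For a nonzero exceptional $t$, this forces $q<4R$. The number of exceptional values is therefore at most

$$
1+\sum_{q<4R}(q+1)(2R/q+1)=O(R^2).
$$

For regular $t$, multiply $u$ and $q$ by a common integer so that $A/2<q\le A$, and set $\theta_t=(u,q-u)$. For $j=cr+t$, define

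$$
\Psi_j=
\begin{cases}
hR\,\psi_{c,\theta_t},&t\text{ regular},\\
h\,\rho(Nx-j),&t\text{ exceptional}.
\end{cases}
$$

The breakpoint $\xi_j$ of $\Psi_j$ satisfies $|\xi_j-j/N|\le1/(4N)$, and its slope jump lies in $(hN/2,hN]$. We have $\xi_0=0$, and we put $\xi_N=1$.

**Step 3: rounding.** We use error feedback, as in sigma-delta quantization. Let $\alpha$ be an integer nearest to $Q^Lf(0)$, and consider

$$
g=\alpha+\sum_{j=0}^{N-1}\kappa_j\Psi_j .
$$

Since $0<\Psi_j(\xi_{j+1})\le3h/2$, we can choose the integers $\kappa_j$ successively so that

$$
|g(\xi_j)-Q^Lf(\xi_j)|\le h
\qquad(0\le j\le N).
$$

Linear interpolation on this mesh has error $O(N^{-s})$ on $H^s$. Thus

$$
\|f-Q^{-L}g\|_\infty=O(N^{-s}).
$$

Consecutive divided differences of $f$ differ by $O(N^{1-s})$. For $s\le1$, each is of this size. For $s>1$, use the mean value theorem and $f'\in H^{s-1}$. Since $h\asymp Q^LN^{-s}$, the slope jumps of $g$ are $O(hN)$. Hence $\kappa_j=O(1)$ for $j\ge1$.

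**Step 4: realization.** The affine part $\alpha+\kappa_0\Psi_0$ has integer coefficients $O(Q^L+hN)=O(G_{L-1})$, so it is available at level $L-1$.

The regular terms split into $O(1)$ sums of the form $\pm hR\sum_J\psi_{c,\theta}$. In Case I, Proposition 3.4 applies to each. In Case II, Lemma 3.3 applies, because

$$
hR\le RG_{L-1}/N^2=G_{L-1}/(n^2Ar).
$$

The exceptional terms split into $O(1)$ functions $\pm h\Gamma$. On the grid $n/R$, each $\Gamma$ has $O(R^3)=O(w)$ ramps per cell, of size $rR$. By (7),

$$
(n/R)^2rR=n^2A\le G_{L-2},
\qquad
h\,n^2AR^3\le hN^2\le G_{L-1}.
$$

Lemma 3.3 applies to these terms too. Thus $g$ is available at level $L-1$, as required.

Finally, let $L=2$. Choose $w,N,h$ as in Case II, so that $N\le\min\{w,Q\}$ and $hN^2\le G_1$. Carry out Step 3 with $\Psi_j=h\rho(Nx-j)$ for every $j$. The affine part is available as before, and the remaining terms are available by (3). $\square$

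## C Proof of Corollary 5.3

At or above the stated depth, take

$$
b=\Bigl\lceil\frac sL\log(W^2\log W)\Bigr\rceil .
$$

Theorem 5.1 gives $\varepsilon^{-1/s}\asymp W^2\log W$. Counting configurations gives $\log|\mathcal R_b^1(W,L)|=O(W^2b)$. This family is memory-optimal.

Below the stated depth, it suffices by Theorem 5.1 to prove

$$
\log|\mathcal R_b^1(W,L)|\gtrsim N_*\log N_*
\tag{8}
$$

for large $N_*$. We use the parameters of Appendix B.

If $L=2$, then $N^2\le Qw$, so $\mathcal S_N(Q)$ is available by (3). It has at least $Q^N\ge N^N$ members. This proves (8).

Otherwise we are in Case II, and $n^2w^{3/4}\le G_{L-2}$. For $L=3$, this follows from $n\le Q$. For $L=4$, it follows from (7) if $n\ge w^{1/4}$, and is immediate otherwise. By Lemma 3.3, every sum with $w$ ramps per cell, each of size at most $w^{3/4}$, is available at level $L-1$.

There are $M\gtrsim w^{3/2}$ reduced fractions in $(0,1)$ with denominator at most $w^{3/4}$. In each cell, choose any $w$ of them as relative breakpoint positions. Different choices give different functions. Therefore

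$$
\log|\mathcal R_b^1(W,L)|
\ge n\log\binom Mw
\gtrsim nw\log w
\gtrsim N_*\log N_*,
$$

where we used $N\le nw$ and $N\le w^2$. $\square$
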